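# Strong convergence theorem with unbounded step sizes for split monotone variational inclusion with variational inequality and fixed point constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheme of Guan, Ceng and Hu (J. Inequal. Appl. 2018:311) for a split monotone variational inclusion constrained by a variational inequality and finitely many strict pseudo-contractions in real Hilbert spaces. We show that its step sizes need not stay in the range where an iteration is nonexpansive. Suppose that the ordinary iterations use fixed parameters strictly inside that range, and that the anchoring coefficients decrease to zero and are not summable. Then $m$ ordinary iterations may be followed by a prescribed step of size up to a constant times $m^{1/4}$, provided that the anchoring coefficients of these $m+1$ iterations sum to at most one. This may happen infinitely often, and the whole sequence still converges strongly to the same solution. The steps may therefore be unbounded, or too long on a set of positive density. A linear example shows that the exponent $1/4$ is optimal. We also find the critical exponent for power-law schedules.

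**MSC:** 47H05; 47H09; 47J22; 47J25

**Keywords:** Strong convergence; Long steps; Split monotone variational inclusion; Variational inequality; Strict pseudo-contraction; Hilbert spaces

## 1 Introduction

Many inverse problems impose one condition on an unknown and another on its image under a linear operator. Moudafi [2] modelled this situation by the split monotone variational inclusion. We consider the following form: find $x\in H_1$ such that

$$0\in B_1x,\qquad 0\in f(Ax)+B_2(Ax).\tag{1.1}$$

Here $A:H_1\to H_2$ is linear with $\|A\|^2\le r$, the operators $B_1,B_2$ are maximal monotone, and $f$ is $\rho$-inverse strongly monotone. We write $\Gamma$ for the solution set.

For $f=0$, Byrne et al. [3] analysed the iteration

$$x_{n+1}=J_\lambda^{B_1}\bigl[x_n+\sigma A^*(J_\lambda^{B_2}-I)Ax_n\bigr].$$

Kazmi and Rizvi [4] added a nonexpansive fixed point constraint, and Deepho et al. [5] allowed finitely many $k_i$-strict pseudo-contractions $T_i$.

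In 2018, Guan, Ceng and Hu [1] included $f$ and a variational inequality with a $\delta$-inverse strongly monotone operator $D$. Written with variable step sizes, their scheme is

$$\begin{cases}
u_n=J_{\lambda_0}^{B_1}\bigl[x_n+\sigma_nA^*(J_{\lambda_n}^{B_2}(I-\lambda_nf)-I)Ax_n\bigr],\\
v_n=P_C(u_n-\xi_nDu_n),\\
y_n=\beta_nv_n+(1-\beta_n)\sum_{i=1}^N\eta_i^{(n)}T_iv_n,\\
x_{n+1}=P_C\bigl[\alpha_n\tau Fx_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu V)y_n\bigr],\quad n\ge1.
\end{cases}\tag{1.2}$$

They proved strong convergence to the point $q$ of $\mathcal F:=\Gamma\cap\mathrm{VI}(C,D)\cap\bigcap_i\mathrm{Fix}(T_i)$ that satisfies

$$\langle\mu Vq-\tau Fq,\,q-p\rangle\le0,\quad\forall p\in\mathcal F.\tag{1.3}$$

Their step-size conditions are

$$\sigma_n\equiv\sigma<\frac1r,\quad\lambda_n\equiv\lambda<2\rho,\quad\xi_n\equiv\xi<2\delta,\quad\max_ik_i\le\beta_n\le\lim_j\beta_j<1.\tag{1.4}$$

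They also require $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\gamma_n\to0$, and bounded variation of all parameter sequences.

Several ways of relaxing such conditions are known. Bounded variation can be avoided for uniformly averaged mappings by the methods of Maingé [6] and Saejung [7]. The calculus of averaged and conically averaged mappings [8–10] gives larger ranges, such as $\lambda<4\rho$ with suitable under-relaxation. Self-adaptive rules [11] compute a safe step from the current residual. Combettes and Madariaga [12] admit random relaxations that are safe in expectation. In these approaches each iteration, apart from anchoring and error terms, does not increase the distance to a solution, at least in conditional mean square.

Prescribed steps without this property are used for gradient descent by Grimmer [13] and by Altschuler and Parrilo [14]. Their proofs rely on the values of a convex objective, which is not available in (1.2).

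**Remark 1.1** Two questions arise.

(1) Can (1.2) converge for all data when infinitely many prescribed steps are so long that the iteration may expand distances?

(2) If so, how long can those steps be?

In this paper we answer the first question affirmatively, with no additional assumption on the operators. Fix parameters strictly inside (1.4), let $\gamma_n=0$, and let $\{\alpha_n\}$ decrease to zero with $\sum\alpha_n=\infty$. If $\xi$ is replaced by $\xi'$ at every $\ell$th iteration, with $\ell$ large, then the critical size of $\xi'$ is of order $\ell^{1/4}$ (Corollary 3.1). Theorem 3.1 also treats growing gaps, slowly varying parameters and runs of long steps. Corollary 3.2 gives the critical exponent for power-law schedules. The examples proving optimality are in Section 4.

## 2 Preliminaries

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping $S$ is called

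(i) $\eta$-strongly monotone if $\langle Sx-Sy,x-y\rangle\ge\eta\|x-y\|^2$, where $\eta>0$;

(ii) $\rho$-inverse strongly monotone ($\rho$-ism) if $\langle Sx-Sy,x-y\rangle\ge\rho\|Sx-Sy\|^2$, where $\rho>0$;

(iii) a $k$-strict pseudo-contraction, where $0\le k<1$, if $I-S$ is $\frac{1-k}2$-ism.

We put $\mathrm{VI}(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0\ \forall y\in C\}$. For a maximal monotone $B$, both $J_\lambda^B=(I+\lambda B)^{-1}$ and $I-J_\lambda^B$ are $1$-ism. The resolvent of the normal cone of $C$ is $P_C$. See [15] for these facts.

**Proposition 2.1** *Let $S$ be $\rho$-ism on a closed convex set. Then $S$ is $\rho^{-1}$-Lipschitzian and its zero set is closed and convex. If $z_n\rightharpoonup z$ and $Sz_n\to0$, then $Sz=0$.*

*Proof* The Lipschitz bound follows from the Cauchy–Schwarz inequality. The zeros of $S$ are the fixed points of the nonexpansive mapping $I-\rho S$. Finally, $\rho\|Sz_n-Sz\|^2\le\langle Sz_n-Sz,z_n-z\rangle\to0$. □

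The next estimates are standard; compare [9].

**Proposition 2.2** *Let $B$ be maximal monotone, $g$ be $\rho$-ism, and $U_\lambda=J_\lambda^B(I-\lambda g)$. For $y,y'$ in the domain of $g$, put $w=(I-U_\lambda)y-(I-U_\lambda)y'$ and $v=gy-gy'$. Then, for all $\lambda,\lambda'>0$,*

$$\langle w,y-y'\rangle\ge\|w\|^2-\lambda\langle v,w\rangle+\lambda\rho\|v\|^2=\Bigl(1-\frac\lambda{4\rho}\Bigr)\|w\|^2+\lambda\rho\Bigl\|v-\frac w{2\rho}\Bigr\|^2,\tag{2.1}$$

$$\|y-U_{\lambda'}y\|\le(2+\lambda'/\lambda)\|y-U_\lambda y\|.\tag{2.2}$$

*Proof* Monotonicity of $B$ gives $\langle w-\lambda v,y-y'-w\rangle\ge0$. Together with $\langle v,y-y'\rangle\ge\rho\|v\|^2$, this is (2.1). For $z=U_\lambda y$ we have $z=J_{\lambda'}^B\bigl(z+\frac{\lambda'}\lambda(y-z)-\lambda'gy\bigr)$. Hence $\|U_{\lambda'}y-z\|\le|1-\lambda'/\lambda|\,\|y-z\|$, which implies (2.2). □

**Lemma 2.1** ([16]) *Let $a_n\ge0$ and $a_{n+1}\le(1-c_n)a_n+c_nb_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

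## 3 Main results

The following assumptions are in force from now on.

**(A1)** $A$ is linear with $\|A\|^2\le r$, where $r>0$. The operators $B_1,B_2$ are maximal monotone and $\operatorname{dom}B_1\subset C$. The mapping $f:H_2\to H_2$ is $\rho$-ism, $D:C\to H_1$ is $\delta$-ism, each $T_i:C\to C$ is a $k_i$-strict pseudo-contraction, and $\mathcal F\ne\emptyset$.

**(A2)** $F:C\to H_1$ is $L$-Lipschitzian, and $V:C\to H_1$ is $K$-Lipschitzian and $\eta$-strongly monotone. Also $\mu>0$, $\tau\ge0$ and $\eta_0:=\mu\eta-\tau L>0$. Outside $C$, $V$ means $VP_C$.

**(A3)** $x_1\in C$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Moreover $\lambda_0,\sigma_n,\lambda_n,\xi_n>0$, $\beta_n\in(-\infty,1]$, $\gamma_n\in[0,1]$, $\eta_i^{(n)}\ge0$ and $\sum_i\eta_i^{(n)}=1$.

The mapping $G=\mu V-\tau F$ is Lipschitzian and $\eta_0$-strongly monotone on $C$. The set $\mathcal F$ is closed and convex by Propositions 2.1 and 2.2. Thus (1.3) has exactly one solution $q$.

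**Definition 3.1** Fix $\sigma>0$, $\lambda\in(0,4\rho)$, $\xi\in(0,4\delta)$ and $\varepsilon\in(0,1)$. An index $n$ is *regular* if

$$(\sigma_n,\lambda_n,\xi_n)=(\sigma,\lambda,\xi),\qquad\beta_n,\gamma_n\in[0,1-\varepsilon],\qquad\min_i\eta_i^{(n)}\ge\varepsilon,$$

and

$$\sum_{j=1}^4\theta_jX_j^2+\gamma_n\Bigl(\sum_{j=1}^4X_j\Bigr)^2\ge\varepsilon\sum_{j=1}^4X_j^2,\quad\forall X\in\mathbb R^4,\tag{3.1}$$

where

$$\theta_1=\frac{2-\lambda/(2\rho)}{\sigma r}-1,\quad\theta_2=1,\quad\theta_3=1-\frac\xi{2\delta},\quad\theta_4=\Bigl[(1-\beta_n)\sum_i\frac{\eta_i^{(n)}}{1-k_i}\Bigr]^{-1}-1.$$

All other indices are *exceptional*.

Condition (3.1) holds whenever all $\theta_j\ge\varepsilon$. Its general form also permits the trade-offs familiar from [9, 10].

We measure the size of the $n$th step and the change of parameters by

$$t_n=(1+\sigma_n)(1+\lambda_n)(1+\xi_n)(2-\beta_n)\ge1,$$

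$$\operatorname{var}_n=|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|+\sum_i|\eta_i^{(n+1)}-\eta_i^{(n)}|.$$

For an interval $W$ of integers, $\operatorname{var}(W)$ is the sum of $\operatorname{var}_n$ over all $n$ with $n,n+1\in W$.

A constant is *structural* if it depends only on $N,r,\rho,\delta,k_1,\dots,k_N,\sigma,\lambda,\xi,\varepsilon$. We write $X\lesssim Y$ if $X\le MY$ for a structural $M$. The threshold in "for large $n$" may depend on all the data.

For $x\in C$, the stages of the $n$th iteration are $z_0=x$ and

$$z_1=z_0-\sigma_nA^*(I-U_{\lambda_n})Az_0,\qquad z_2=Jz_1,\qquad z_3=Z_{\xi_n}z_2,$$

$$z_4=z_3-(1-\beta_n)\sum_i\eta_i^{(n)}(I-T_i)z_3,$$

where $U_\lambda=J_\lambda^{B_2}(I-\lambda f)$, $J=J_{\lambda_0}^{B_1}$ and $Z_\xi=P_C(I-\xi D)$. Put $d_j=z_{j-1}-z_j$ and

$$Y_nx=z_4,\quad R_n=\gamma_nI+(1-\gamma_n)Y_n,\quad G_n=\mu VY_n-\tau F,\quad\Phi_n=P_C(R_n-\alpha_nG_n).$$

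Then (1.2) reads $x_{n+1}=\Phi_nx_n$. We introduce the residuals

$$E_1z=\bigl((I-U_\lambda)Az,\ fAz-fAq\bigr),\qquad E_2z=(I-J)z,$$

$$E_3z=\bigl((I-Z_\xi)z,\ Dz-Dq\bigr),\qquad E_4z=\bigl((I-T_i)z\bigr)_{i=1}^N.$$

They take values in Hilbert direct sums, vanish at $q$, and have structural Lipschitz constants. Finally, let

$$Ex=(E_1z_0,E_2z_1,E_3z_2,E_4z_3),$$

where $z_0,\dots,z_3$ are computed *with the regular values* $\sigma,\lambda,\xi$. The mapping $E$ does not depend on $n$ and has a structural Lipschitz constant. Note that $Eq=0$ and $R_nq=q$.

**Lemma 3.1** *There is a structural $\nu>0$ such that the following hold for $x,x'\in C$.*

(i) *If $n$ is regular, then $\|(I-Y_n)x-(I-Y_n)x'\|\lesssim\|Ex-Ex'\|$ and*

$$\|R_nx-R_nx'\|^2\le\|x-x'\|^2-2\nu\|Ex-Ex'\|^2.\tag{3.2}$$

(ii) *For every $n$,*

$$\|Y_nx-x\|\lesssim t_n\|Ex\|,\qquad\|R_nx-q\|^2-\|x-q\|^2\lesssim t_n^2\|Ex\|^2.\tag{3.3}$$

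(iii) *If $x^j\in C$, $x^j\rightharpoonup x$ and $Ex^j\to0$, then $x\in\mathcal F$.*

*Proof* We divide the proof into three steps.

*Step 1. We prove (i).* Let $\Delta$ denote the difference between a quantity computed from $x$ and the same quantity computed from $x'$. Each $d_j$ is a linear function of $E_jz_{j-1}$ with structurally bounded norm. This gives the first assertion.

Put $p_j=2\langle\Delta d_j,\Delta z_{j-1}\rangle$. We claim that

$$p_j\ge(1+\theta_j)\|\Delta d_j\|^2,\qquad\|\Delta(E_jz_{j-1})\|^2\lesssim p_j.\tag{3.4}$$

For $j=1$, let $w=\Delta((I-U_\lambda)Az_0)$. Then $p_1=2\sigma\langle w,A\Delta z_0\rangle$ and $\|\Delta d_1\|^2\le\sigma^2r\|w\|^2$. Both claims follow from (2.1), since $\lambda<4\rho$. For $j=2$ we use that $I-J$ is $1$-ism. For $j=3$ we apply (2.1) to $Z_\xi$.

For $j=4$, let $w_i=\Delta((I-T_i)z_3)$. Then

$$p_4\ge(1-\beta_n)\sum_i\eta_i^{(n)}(1-k_i)\|w_i\|^2,$$

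which gives the second claim. The first follows from

$$\Bigl\|\sum_i\eta_i^{(n)}w_i\Bigr\|^2\le\sum_i\frac{\eta_i^{(n)}}{1-k_i}\ \sum_i\eta_i^{(n)}(1-k_i)\|w_i\|^2.$$

Now $\|\Delta z_{j-1}\|^2-\|\Delta z_j\|^2=p_j-\|\Delta d_j\|^2$. Inequality (3.1) extends to vectors by summing over orthonormal coordinates. Hence

$$\begin{aligned}
\|\Delta x\|^2-\|\Delta R_nx\|^2&=(1-\gamma_n)\Bigl[\sum_j(p_j-\|\Delta d_j\|^2)+\gamma_n\Bigl\|\sum_j\Delta d_j\Bigr\|^2\Bigr]\\
&\ge\varepsilon\sum_j\Bigl[\bigl(p_j-(1+\theta_j)\|\Delta d_j\|^2\bigr)+\varepsilon\|\Delta d_j\|^2\Bigr].
\end{aligned}$$

Since $0<1+\theta_j\lesssim1$, the last expression is at least a positive structural multiple of $\sum_jp_j$. Together with (3.4), this proves (3.2).

*Step 2. We prove (iii).* With the regular step sizes, $\|z_j-x\|\lesssim\|Ex\|$ for $j\le3$. Lipschitz continuity of the $E_j$ therefore gives

$$\|E_jx\|\lesssim\|Ex\|,\quad j=1,\dots,4.\tag{3.5}$$

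It remains to apply Proposition 2.1 to $I-U_\lambda$, $I-J$, $I-Z_\xi$ and $I-T_i$.

*Step 3. We prove (ii).* The stages are now computed with the actual parameters of the $n$th iteration. Put $e=\|Ex\|$, $t'=(1+\sigma_n)(1+\lambda_n)$, $t''=(1+\xi_n)t'$ and $w=(I-U_{\lambda_n})Ax$. From (2.2), (3.5) and Lipschitz continuity we obtain successively

$$\|w\|\lesssim(1+\lambda_n)e,\qquad\|d_1\|,\ \|d_2\|,\ \|E_3z_2\|\lesssim t'e,$$

$$\|d_3\|,\ \|E_4z_3\|\lesssim t''e,\qquad\|d_4\|\lesssim t_ne.$$

This proves the first estimate in (3.3).

By monotonicity, $\langle d_j,z_{j-1}-q\rangle\ge0$ for $j=2,4$. By (2.1),

$$-\langle d_1,z_0-q\rangle\le\sigma_n\lambda_n\|fAx-fAq\|\,\|w\|\lesssim t_n^2e^2,$$

$$-\langle d_3,z_2-q\rangle\le\xi_n\|Dz_2-Dq\|\,\|d_3\|\lesssim t_n^2e^2.$$

Summing the identities $\|z_j-q\|^2-\|z_{j-1}-q\|^2=\|d_j\|^2-2\langle d_j,z_{j-1}-q\rangle$ gives the second estimate with $Y_n$ in place of $R_n$. Convexity of $\|\cdot\|^2$ gives it for $R_n$. □

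Let $\Lambda=1+\|Gq\|+\mu K+\tau L$. Along the sequence (1.2) we write

$$\varphi_n=\|x_n-q\|^2,\qquad s_n=\|x_{n+1}-x_n\|,\qquad e_n=\|Ex_n\|,$$

$$g_n=\alpha_n\Lambda(1+\|x_n-q\|),\qquad h_n=(e_n^2+g_n^2)^{1/2}.$$

**Lemma 3.2** *Let $\kappa=\frac12\min\{\eta_0,1\}$. There are structural constants $M_1,M_2\ge1$ and numbers $0\le\zeta_n\to0$ such that, for large $n$,*

$$\varphi_{n+1}\le(1-\kappa\alpha_n)\varphi_n+\alpha_n\zeta_n-\psi_n,\qquad\psi_n:=\begin{cases}\nu h_n^2,&n\text{ regular},\\-M_1t_n^2h_n^2,&n\text{ exceptional},\end{cases}\tag{3.6}$$

$$s_n\lesssim t_nh_n,\qquad\text{and}\qquad h_{n+1}\le M_2t_nh_n\ \text{ if }\alpha_{n+1}\le\alpha_n.\tag{3.7}$$

*For large regular $n$ and all $x,x'\in C$,*

$$\|\Phi_nx-\Phi_nx'\|^2\le(1-\kappa\alpha_n)^2\|x-x'\|^2-\nu\|Ex-Ex'\|^2.\tag{3.8}$$

*If $n+1$ is also regular, then*

$$\|\Phi_{n+1}x-\Phi_nx\|\lesssim\operatorname{var}_n\|Ex\|+|\alpha_{n+1}-\alpha_n|\,\Lambda(1+\|x-q\|).\tag{3.9}$$

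*Proof* We take $n$ so large that $\alpha_n\Lambda\le1$. We shall use

$$\|Gx\|\le\Lambda(1+\|x-q\|),\qquad\|G_nx-Gx\|\le\Lambda\|Y_nx-x\|.\tag{3.10}$$

*Step 1. We claim that*

$$\zeta_n':=\sup_{x\in C}\bigl\{2\langle Gq,q-x\rangle-\eta_0\|x-q\|^2-\alpha_n^{-1/2}\|Ex\|^2\bigr\}\to0.$$

Taking $x=q$ shows that $\zeta_n'\ge0$. Suppose that, along a subsequence, the expression in braces is at least $c>0$ at points $x^n$. Then these points are bounded and $Ex^n\to0$. By Lemma 3.1(iii), they have a weak cluster point $p\in\mathcal F$, and $2\langle Gq,q-p\rangle\ge c$. This contradicts (1.3).

*Step 2. We prove (3.6).* Put $X=1+\|x_n-q\|$ and $d=\|Y_nx_n-x_n\|\lesssim t_ne_n$. Since $\|R_nx_n-x_n\|\le d$, (3.10) gives

$$\langle G_nx_n,R_nx_n-q\rangle\ge\langle Gx_n,x_n-q\rangle-2\Lambda Xd-\Lambda d^2,\qquad\|G_nx_n\|\le\Lambda(X+d).$$

Using nonexpansiveness of $P_C$ and $2\alpha_nXd\le\alpha_n^{3/2}X^2+\alpha_n^{1/2}d^2$, we obtain

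$$\varphi_{n+1}\le\|R_nx_n-q\|^2-2\alpha_n\langle Gx_n,x_n-q\rangle+6\Lambda^2\bigl(\alpha_n^{3/2}X^2+\alpha_n^{1/2}d^2\bigr).$$

Strong monotonicity gives $-2\langle Gx_n,x_n-q\rangle\le-\eta_0\varphi_n+\zeta_n'+\alpha_n^{-1/2}e_n^2$. Hence

$$\varphi_{n+1}\le\|R_nx_n-q\|^2-\eta_0\alpha_n\varphi_n+o(1)\,t_n^2e_n^2+o(\alpha_n)(1+\varphi_n).$$

For exceptional $n$, (3.6) now follows from (3.3). For regular $n$ it follows from (3.2) with $x'=q$, because $t_n\lesssim1$ and $g_n^2=o(\alpha_n)(1+\varphi_n)$.

*Step 3. We prove (3.7).* As $x_n\in C$, we have $s_n\le d+\alpha_n\Lambda(X+d)\le2d+g_n\lesssim t_nh_n$. Also $e_{n+1}\lesssim e_n+s_n$, and $g_{n+1}\le g_n+s_n$ when $\alpha_{n+1}\le\alpha_n$.

*Step 4. We prove (3.8).* Now put $X=\|x-x'\|$ and $d=\|\Delta(x-Y_nx)\|$, so that $d\lesssim\|\Delta Ex\|\lesssim X$. As $n$ is regular, $Y_nx$ and $Y_nx'$ lie in $C$. Moreover,

$$\|\Delta R_nx\|\le X,\qquad\|\Delta R_nx-\Delta Y_nx\|\le d,\qquad X^2-2Xd\le\|\Delta Y_nx\|^2\lesssim X^2.$$

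So there is $\Lambda'$, independent of $n,x,x'$, such that $\|\Delta G_nx\|\le\Lambda'X$ and

$$\langle\Delta G_nx,\Delta R_nx\rangle\ge\mu\eta\|\Delta Y_nx\|^2-\mu K\|\Delta Y_nx\|d-\tau LX^2\ge\eta_0X^2-\Lambda'Xd.$$

By (3.2),

$$\|\Delta\Phi_nx\|^2\le\bigl(1-2\eta_0\alpha_n+\Lambda'\alpha_n^{3/2}+\Lambda'^2\alpha_n^2\bigr)X^2-2\nu\|\Delta Ex\|^2+\Lambda'\alpha_n^{1/2}d^2.$$

This gives (3.8) for large $n$.

*Step 5. We prove (3.9).* The two iterations share the stages $z_0,\dots,z_3$. Therefore

$$\|Y_{n+1}x-Y_nx\|+\|R_{n+1}x-R_nx\|\lesssim\operatorname{var}_n\|Ex\|.$$

Furthermore, $\alpha_{n+1}\|G_{n+1}x-G_nx\|\le\|Y_{n+1}x-Y_nx\|$. By (3.10) and $\|Y_nx-x\|\lesssim\|x-q\|$, we have $\|G_nx\|\lesssim\Lambda(1+\|x-q\|)$. These bounds imply (3.9). □

By (3.6), regular steps decrease $\varphi_n$ in proportion to $\sum h_j^2$, while a long step increases it in proportion to a single term $h_n^2$. The residuals need not be monotone. The next lemma shows that a single term is nevertheless small compared with the preceding sum.

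**Lemma 3.3** *There is a structural $M_3$ with the following property. Let $W=\{n-m,\dots,n-1\}$ consist of regular indices, with $m\ge1$ and $n-m$ large. Suppose that $\operatorname{var}(W)\le1$ and that $\{\alpha_j\}$ is nonincreasing on $W\cup\{n\}$. Then*

$$h_n^2\le M_3\bigl(m^{-1/2}+\operatorname{var}(W)^2\bigr)\sum_{j\in W}h_j^2.\tag{3.11}$$

*Proof* Put $\mathcal H=(\sum_{j\in W}h_j^2)^{1/2}$, and choose $i\in W$ with $h_i\le\mathcal H/\sqrt m$. Let

$$\bar e=\max_{i\le j\le n}e_j,\qquad\Delta_j=\|Ex_{j+1}-Ex_j\|,\qquad S=\Bigl(\sum_{j=i}^{n-1}\Delta_j^2\Bigr)^{1/2}.$$

We may assume $\zeta_j\le\kappa$ on $W$. Then (3.6) gives $\varphi_{j+1}\le\max\{\varphi_j,1\}$ there, so

$$1+\|x_j-q\|\le2(1+\|x_i-q\|),\quad i\le j\le n.\tag{3.12}$$

In particular, $g_n\le2g_i\le2\mathcal H/\sqrt m$.

*Step 1. We claim that*

$$S\lesssim h_i+\operatorname{var}(W)\min\{\bar e,\mathcal H\}.\tag{3.13}$$

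For $i\le j\le n-2$, put $\pi_j=\|\Phi_{j+1}x_{j+1}-\Phi_jx_{j+1}\|$. Applying (3.8) to $x_{j+1}$ and $x_j$, we get

$$s_{j+1}\le(s_j^2-\nu\Delta_j^2)^{1/2}+\pi_j.$$

Define $b_j=\bigl(s_j^2+\nu\sum_{l=i}^{j-1}\Delta_l^2\bigr)^{1/2}$. The triangle inequality in $\mathbb R^2$ gives $b_{j+1}\le b_j+\pi_j$. Also $\nu\Delta_{n-1}^2\le s_{n-1}^2$ by (3.8). Thus

$$\sqrt\nu\,S\le b_{n-1}\le s_i+\sum_{j=i}^{n-2}\pi_j.$$

Here $s_i\lesssim h_i$ by (3.7). By (3.9), (3.12) and monotonicity of $\{\alpha_j\}$,

$$\sum_{j=i}^{n-2}\pi_j\lesssim\operatorname{var}(W)\max_{i\le j\le n-1}e_j+g_i.$$

The maximum is at most $\min\{\bar e,\mathcal H\}$. This proves (3.13), and in particular $S\lesssim\mathcal H$.

*Step 2. We bound $\bar e$.* We sum the inequalities $e_{j+1}^2\le e_j^2+2e_j\Delta_j+\Delta_j^2$ and use the Cauchy–Schwarz inequality. With (3.13), this gives

$$\bar e^{\,2}\le e_i^2+2\mathcal HS+S^2\lesssim\frac{\mathcal H^2}{\sqrt m}+\operatorname{var}(W)\,\mathcal H\,\bar e.$$

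By Young's inequality, $\bar e^{\,2}\lesssim(m^{-1/2}+\operatorname{var}(W)^2)\mathcal H^2$. Adding the bound for $g_n^2$ completes the proof. □

**Theorem 3.1** *There is a structural constant $M_0\ge1$ for which the following holds. Assume* (A1)–(A3). *Suppose that the exceptional indices form finite maximal runs $I_1,I_2,\dots$, listed in increasing order. Suppose also that, for all but finitely many $k$, the run $I_k$ is immediately preceded by an interval $W_k$ of $m_k\ge1$ regular indices such that*

(i) *$\{\alpha_n\}$ is nonincreasing on $W_k\cup I_k$ and $\sum_{n\in W_k\cup I_k}\alpha_n\le1$;*

(ii) $\bigl(m_k^{-1/4}+\operatorname{var}(W_k)\bigr)\prod_{n\in I_k}(M_0t_n)\le1$.

*Then the sequence $\{x_n\}$ generated by* (1.2) *converges strongly to the solution $q\in\mathcal F$ of* (1.3).

*Proof* If there are only finitely many exceptional indices, the result follows from (3.6) and Lemma 2.1. So suppose there are infinitely many runs, and take

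$$M_0=2M_2\max\bigl\{1,(M_1M_3/\nu)^{1/2}\bigr\}.$$

*Step 1. We claim that, for large $k$,*

$$M_1\sum_{n\in I_k}t_n^2h_n^2\le\frac\nu2\sum_{j\in W_k}h_j^2.\tag{3.14}$$

Let $n_k=\min I_k$ and $\Theta_k=\prod_{n\in I_k}(M_0t_n)\ge1$. If $n$ is the $p$th element of $I_k$, then (3.7) gives

$$t_nh_n\le h_{n_k}\prod_{j=n_k}^n(M_2t_j)\le(M_2/M_0)^p\,\Theta_kh_{n_k}.$$

By (ii), $\operatorname{var}(W_k)\le1$, and Lemma 3.3 yields $\Theta_k^2h_{n_k}^2\le M_3\sum_{j\in W_k}h_j^2$. Since $M_2/M_0\le\frac12$, the left side of (3.14) is at most

$$2M_1M_3(M_2/M_0)^2\sum_{j\in W_k}h_j^2.$$

The choice of $M_0$ now gives (3.14).

*Step 2. We construct a nonnegative correction to $\varphi_n$.* Fix a large $k_0$, put $n_*=\min W_{k_0}$, and define

$$\Psi_{n_*}=0,\qquad\Psi_{n+1}=(1-\kappa\alpha_n)\Psi_n+\psi_n,\quad n\ge n_*.$$

We claim that $\Psi_n\ge0$. A regular step preserves nonnegativity. Suppose that $\Psi_{\min W_k}\ge0$. By (i),

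$$\prod_{j\in W_k\cup I_k}(1-\kappa\alpha_j)\ge1-\kappa\ge\tfrac12.$$

Therefore, for every $n\in I_k$,

$$\Psi_{n+1}\ge\frac\nu2\sum_{j\in W_k}h_j^2-M_1\sum_{j\in I_k}t_j^2h_j^2\ge0.$$

The claim follows by induction on $k$.

*Step 3. We conclude.* By (3.6),

$$\varphi_{n+1}+\Psi_{n+1}\le(1-\kappa\alpha_n)(\varphi_n+\Psi_n)+\alpha_n\zeta_n.$$

Lemma 2.1 gives $\varphi_n+\Psi_n\to0$, and hence $x_n\to q$. □

**Remark 3.1** We compare Theorem 3.1 with [1, Theorem 3.1] and with related work.

(i) The conditions on $\mu,\tau$ in [1] imply (A2). The proof in [1] uses that the weights have positive limits, and we regard this as one of its hypotheses. Then all large indices are regular for a suitable $\varepsilon$, except in the endpoint case $\beta_n\equiv k_1=\dots=k_N$. Apart from that case, Theorem 3.1 contains the theorem of [1].

(ii) The endpoint cannot be admitted as regular. Take $C=H_1=\mathbb R$, $T_i=-I$, $\mu V=I$, $\gamma_n=0$, and let the other operators vanish. Then $x_{n+1}=(1-\alpha_n)(2\beta_n-1)x_n$. Let $\beta_n=-1$ at the multiples of $\ell$ and $\beta_n=0$ elsewhere. For $x_1\ne0$ the sequence is unbounded, however large $\ell$ is.

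(iii) The case of finitely many exceptional indices is essentially a combination of ideas from [6–10]. To our knowledge, the case of infinitely many is new. It does not follow by multiplying Lipschitz constants. In Corollary 3.1 below, a long step may expand distances by a fixed factor greater than one, while the contraction factor supplied by $\alpha_n$ over a period tends to one.

(iv) Step 2 of Lemma 3.3 is the usual proof of the one-dimensional Agmon inequality. Upper bounds of order $n^{-1/4}$ for individual residuals are known for cyclic projections; see [17, 18]. Lemma 3.3 is a local estimate of this kind, measured against the decrease on one window.

In the remaining results we use the following *stationary setting*:

- $\sigma_n\equiv\sigma$ and $\lambda_n\equiv\lambda$, with $\sigma r<2-\lambda/(2\rho)$;
- $\beta_n\equiv\beta\in(\max_ik_i,1)$, $\gamma_n\equiv0$, and the weights are constant and positive;
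- $\xi_n=\xi\in(0,2\delta)$ outside an increasing sequence $\{n_k\}$, whose gaps are $\ell_k=n_k-n_{k-1}$.

For small $\varepsilon$, every index outside $\{n_k\}$ is regular. We say that the scheme *always converges* if $x_n\to q$ for all spaces, starting points and data satisfying (A1) and (A2) with the given $N,r,\rho,\delta,k_i$.

**Corollary 3.1** *In the stationary setting, let $\{\alpha_n\}$ be nonincreasing, $n_k=k\ell$ and $\xi_{n_k}=\xi'$. There are $c_1,c_2,\ell_*>0$, independent of $\ell$, $\xi'$ and $\{\alpha_n\}$, such that for $\ell\ge\ell_*$:*

(i) *if $\xi'\le c_1\ell^{1/4}$, the scheme always converges;*

(ii) *if $\xi'\ge c_2\ell^{1/4}$, then $\{x_n\}$ is unbounded for some linear data.*

*Proof* For (i), apply Theorem 3.1 with $m_k=\ell-1$. Here $\operatorname{var}(W_k)=0$, $t_{n_k}\lesssim1+\xi'$, and the sum of $\alpha_n$ over a period tends to zero. Part (ii) is Example 4.1 with $\Theta=1$. □

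**Corollary 3.2** *In the stationary setting, let*

$$\alpha_n=(n+1)^{-a},\qquad\ell_k=\lceil n_{k-1}^{\,b}\rceil,\qquad\xi_{n_k}=n_k^{\,c},$$

*where $0<a\le1$, $0<b<1$ and $c>0$.*

(i) *If $b\le a$, the scheme always converges for $c<b/4$, and diverges for some data for $c>b/4$.*

(ii) *If $b>a$, the scheme always converges if and only if $c\le a/2$.*

*Proof* Note that $n_k/n_{k-1}\to1$. Let $b\le a$. Then $\sum_{n_{k-1}<n\le n_k}\alpha_n\le2$. Convergence follows from Theorem 3.1 with $m_k=\lfloor\ell_k/3\rfloor$, and divergence from Example 4.1 with $\Theta=2$.

Let $b>a$. The necessity of $c\le a/2$ is Example 4.2. For sufficiency, put $Q_k=1+\|x_{n_{k-1}+1}-q\|$. As in (3.12), $1+\|x_j-q\|\le2Q_k$ for $n_{k-1}<j\le n_k$ and large $k$. The product of the factors $1-\kappa\alpha_j$ over the gap decays faster than every power of $n_k$. Hence (3.6) gives $\varphi_{n_k}=o(Q_k^2)$.

By (3.8), (3.9) and $\alpha_j-\alpha_{j+1}\le\alpha_j/j$,

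$$s_{j+1}\le(1-\kappa\alpha_j)s_j+\alpha_j\,O(Q_k/n_k),\quad n_{k-1}<j\le n_k-2.$$

Since $s_{n_{k-1}+1}=O(Q_k)$, we get $s_{n_k-1}=O(Q_k/n_k)$. For $j=n_k-1$, (3.6) and $a<1$ now yield

$$\nu h_j^2\le\varphi_j-\varphi_{j+1}+\alpha_j\zeta_j\le4Q_ks_j+\alpha_j\zeta_j=o(\alpha_j)Q_k^2.$$

By (3.7), $h_{n_k}\lesssim h_j$. Also $t_{n_k}^2\alpha_j=O(1)$, because $c\le a/2$. So (3.6) gives

$$\varphi_{n_k+1}=o(Q_k^2)=o(1)(1+\varphi_{n_{k-1}+1}),$$

and therefore $\varphi_{n_k+1}\to0$. At regular indices, $\varphi_{j+1}\le\max\{\varphi_j,\zeta_j/\kappa\}$. Thus $\varphi_n\to0$. □

## 4 Examples

This section proves the divergence statements used above. We work in the stationary setting with $C=H_1=H_2$, $A=\sqrt r\,I$, $f=0$, $B_2=0$, $F=0$ and $\mu=1$. Complex spaces are regarded as real Hilbert spaces.

Both examples use the following block on $\mathbb C$. For $0\le\omega\le1/(2\delta)$ and a sign $\varsigma=\pm1$, put

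$$d=\delta\omega^2+\mathrm i\varsigma\omega\sqrt{1-\delta^2\omega^2},\qquad w=1-\xi d,\qquad\chi=\operatorname{Re}w=1-\xi\delta\omega^2\in[\tfrac12,1].$$

Let $D$ be multiplication by $d$. It is $\delta$-ism because $\operatorname{Re}d=\delta|d|^2$. Let $B_1$ be multiplication by $\mathrm i\operatorname{Im}w/(\lambda_0\chi)$. It is bounded and skew, hence maximal monotone, and $J$ is multiplication by $\chi/w$. Thus $(I-\xi_nD)J$ is multiplication by

$$\chi_n=\chi\bigl(1-(\xi_n-\xi)d/w\bigr).$$

Changing the sign $\varsigma$ conjugates $\chi_n$. Since $|w|\le1$ and $\operatorname{Im}(d/w)=\operatorname{Im}d/|w|^2$, we have

$$\chi_n=\chi\ \text{ if }\xi_n=\xi,\qquad|\operatorname{Im}\chi_n|\ge\xi_n\omega/8\ \text{ if }\xi_n\ge2\xi.\tag{4.1}$$

At a regular step the two rotations cancel, and the loss is of order $\omega^2$. A long step produces a component of order $\xi_n\omega$.

**Example 4.1** *Let $\Theta>0$. There are $\ell_*$ and $M_*$, depending only on $\beta,\xi,\delta,\Theta$, with the following property. If, for all large $k$,*

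$$\ell_*\le\ell_k\le\ell_{k+1}\le2\ell_k,\qquad\sum_{n_{k-1}<n\le n_k}\alpha_n\le\Theta,\qquad\xi_{n_k}\ge M_*\ell_k^{1/4},\tag{4.2}$$

*then there are bounded linear data with $\mathcal F=\{0\}$ and a starting point for which $\|x_{n_k+1}\|\to\infty$.*

*Proof* We divide the proof into three steps.

*Step 1. We define the data.* Put

$$p=1-\beta\in(0,1),\qquad\omega_*=\min\Bigl\{\frac1{2\delta},\Bigl(\frac p{40\xi\delta}\Bigr)^{1/2}\Bigr\},\qquad M_*=\frac{64e^{2\Theta}}{\omega_*}.$$

Note that $M_*>2\xi$. Let $S_\ell$ be binomial with parameters $\ell$ and $p$. Since $0<p(1-p)\le\frac14$, the central limit theorem provides $\ell_*>4/p^2$ such that, for both signs,

$$\mathbb P\bigl(0\le\pm(S_\ell-p\ell)\le\sqrt\ell\bigr)\ge\tfrac25,\quad\ell\ge\ell_*.\tag{4.3}$$

Relabel $\{n_k\}$ so that $n_0\ge1$, (4.2) holds for $k\ge1$, and $\alpha_n\le\frac12$ for $n>n_0$. Define zones

$$\mathcal Z_0=\{n_0\},\qquad\mathcal Z_k=\bigl\{j\in\mathbb Z:|j-n_0-p(n_k-n_0)|\le\sqrt{\ell_k}\bigr\},\quad k\ge1.$$

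As $p\ell_k>2\sqrt{\ell_k}$, the zones are disjoint and lie in increasing order.

Let $\varsigma_1,\varsigma_2,\dots$ be independent uniform signs on a probability space $\Omega$, and take $H_1=L^2(\Omega;\ell^2(\mathbb Z;\mathbb C))$. At each site of $\mathcal Z_k$, $k\ge1$, let $D$ and $B_1$ act by the block above with

$$\omega=\omega_k:=\omega_*\ell_k^{-1/4},\qquad\varsigma=\varsigma_k.$$

At all other sites take $\omega=0$. Write $\chi(j)$ and $\chi_n(j)$ for the resulting multipliers.

Let every $T_i$ be the right shift $T$, let $V=I$, and let $x_1$ be the indicator of the site $1$. Then (A1) and (A2) hold, $\mathcal F=\{0\}$, and

$$x_{n+1}=(1-\alpha_n)(\beta I+pT)(\chi_nx_n).$$

Let $\{X_n\}$ be a random walk, independent of the signs, with $X_1=1$. At each step it moves one site to the right with probability $p$ and otherwise stays put. With $\mathbb E$ denoting expectation over the walk,

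$$x_{n+1}(j)=\prod_{i\le n}(1-\alpha_i)\cdot\mathbb E\Bigl[\prod_{i\le n}\chi_i(X_i);\ X_{n+1}=j\Bigr].\tag{4.4}$$

For $i\le n_0$ we have $X_i\le n_0$, so $\chi_i(X_i)=1$.

*Step 2. We claim that, for $k\ge1$ and a walk at any site of $\mathcal Z_{k-1}$ at time $n_{k-1}$,*

$$\mathbb E\Bigl[\prod_{n_{k-1}\le i<n_k}\chi(X_i);\ X_{n_k}\in\mathcal Z_k\Bigr]\ge\frac14.\tag{4.5}$$

The starting site is within $\sqrt{\ell_k}$ of the centre of $\mathcal Z_{k-1}$. By (4.3), with the sign pointing towards that centre, the event $X_{n_k}\in\mathcal Z_k$ has probability at least $\frac25$.

On this event the walk meets no zones other than $\mathcal Z_{k-1}$ and $\mathcal Z_k$ during these times. The expected number of visits to a site is at most $1/p$. The sum of $1-\chi(j)$ over any one zone is at most $3\xi\delta\omega_*^2$. Using $\prod\chi\ge1-\sum(1-\chi)$, we bound the left side of (4.5) from below by

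$$\frac25-\frac{6\xi\delta\omega_*^2}p\ge\frac14.$$

*Step 3. We isolate the amplified part.* Fix $k\ge1$ and let

$$y=\int_\Omega\varsigma_1\cdots\varsigma_k\,x_{n_k+1}\in\ell^2(\mathbb Z;\mathbb C).$$

Then $\|y\|_2\le\|x_{n_k+1}\|$.

For a fixed path in (4.4), only the $k$ factors with $i=n_1,\dots,n_k$ depend on the signs. Each is an affine function of at most one sign. The path can therefore contribute to $y$ only if $X_{n_1},\dots,X_{n_k}$ meet all of $\mathcal Z_1,\dots,\mathcal Z_k$. As the walk is nondecreasing, this means that $X_{n_l}\in\mathcal Z_l$ for $1\le l\le k$.

For such a path, integration over $\Omega$ retains only the imaginary parts of these $k$ factors. They do not depend on the path, and the remaining factors are positive. So all contributions have the same argument. By (4.1), (4.2), (4.5) and the Markov property,

$$\|y\|_1\ge c_0\prod_{l=1}^k\Bigl(e^{-2\Theta}\cdot\frac14\cdot\frac{\xi_{n_l}\omega_l}8\Bigr)\ge c_02^k,\qquad c_0=p^{n_0-1}\prod_{i\le n_0}(1-\alpha_i)>0.$$

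Here we used $1-\alpha\ge e^{-2\alpha}$ for $0\le\alpha\le\frac12$.

The support of $y$ lies in $\mathcal Z_k\cup(\mathcal Z_k+1)$, which has at most $4\sqrt{\ell_k}$ points. Since $\ell_k\le2^k\ell_1$,

$$\|x_{n_k+1}\|\ge\frac{\|y\|_1}{2\ell_k^{1/4}}\ge\frac{c_0}{2\ell_1^{1/4}}\,2^{3k/4}\to\infty.\qquad\square$$

**Remark 4.1** The exponent $1/4$ is also optimal for long steps in $\sigma_n$ or $\lambda_n$. Take $D=0$ and use the multiplier $d$ for $f$, with $\rho$ in place of $\delta$. The first stage becomes $I-r\sigma_n\lambda_nf$, and $r\sigma\lambda<\lambda(2-\lambda/(2\rho))\le2\rho$. We obtain the same recursion with $r\sigma_n\lambda_n$ in place of $\xi_n$.

**Example 4.2** *In Corollary 3.2, let $b>a$ and $c>a/2$. Then $\{x_n\}$ is unbounded for some affine data.*

*Proof* Choose terms $n(1)<n(2)<\cdots$ of $\{n_k\}$ such that $\omega_j:=\alpha_{n(j)}^{1/2}$ satisfies

$$\omega_j\le\frac1{2\delta},\qquad\xi_{n(j)}\omega_j\ge j^2.$$

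On $H_1=\ell^2(\mathbb N;\mathbb C)$, use the block with $\omega=\omega_j$ and $\varsigma=1$ in coordinate $j$. Let $T_i=I$ and $Vx=x-u$, where $u(j)=1/j$.

Suppose that $\{x_n\}$ is bounded. At a regular index $i<n(j)$,

$$x_{i+1}(j)=(1-\vartheta_i)x_i(j)+\frac{\alpha_i}j,\qquad\vartheta_i=\alpha_i+(1-\alpha_i)\xi\delta\omega_j^2.$$

Here $\alpha_i\le\vartheta_i\le(1+\xi\delta)\alpha_i$ and $\vartheta_i<1$. The product of the factors $1-\vartheta_i$ over the gap before $n(j)$ decays faster than every power of $n(j)\ge j$. Hence, for large $j$,

$$\operatorname{Re}x_{n(j)}(j)\ge\frac1{2(1+\xi\delta)j}.$$

By (4.1),

$$|x_{n(j)+1}(j)|\ge(1-\alpha_{n(j)})\frac j{16(1+\xi\delta)}-1\to\infty,$$

a contradiction. □

## 5 Results and discussion

Theorem 3.1 shows that the decrease achieved by regular iterations can compensate for later steps that are too long. With fixed parameters, and under condition (i) on the anchoring coefficients, a window of $m$ regular iterations compensates for a step of order $m^{1/4}$.

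Example 4.1 explains this exponent. In $m$ iterations an averaged shift spreads a vector over about $m^{1/2}$ sites. On a zone of that width, two constraints can have cancelling residuals of relative size $m^{-1/4}$ at a bounded total loss. A long step in one of them destroys the cancellation.

The results concern stability, and we do not claim that long steps accelerate the scheme. The constants in Corollary 3.1 are not optimized, and the borderline $c=b/4$ in Corollary 3.2(i) is not decided. We have not proved that the variation term or the product over a run in Theorem 3.1(ii) is optimal.

## 6 Conclusions

Under the operator assumptions of [1], scheme (1.2) converges strongly to the solution of (1.3) even when its step-size restrictions fail infinitely often and by unbounded amounts. It suffices that the violations are preceded by regular windows satisfying the two conditions of Theorem 3.1. In the stationary setting, with nonincreasing $\alpha_n$ and one long step in every $\ell$ iterations, the critical length is of order $\ell^{1/4}$. For the power-law schedules of Corollary 3.2, the critical exponent is $b/4$ when $b\le a$ and $a/2$ when $b>a$.
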